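# Performance of the Bernoulli Oracle Receiver on Its Worst Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Error formulas for the oracle receiver concern one fixed support, although a sensing matrix must serve all $\binom NK$ of them. This article determines the error on the worst support of an $M\times N$ Bernoulli matrix with $M=\gamma K$. The worst noise gain exceeds the typical one by the asymptotic factor $1+(N/N_1)^{2/(\gamma-1)}$, where $N_1$ is an explicit multiple of $K^{(\gamma+1)/2}$. All supports are thus equally good far beyond the range of the restricted isometry property. The formula holds up to a sharp threshold $N_2=c_\gamma K^{1+\gamma/2}$, where the gain jumps to infinity. The constant $c_\gamma$ solves an entropy problem on the nonzero integers. This second threshold, at which some $K$ columns become dependent, was previously known up to a factor $K^{o(1)}$.

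**Keywords:** Compressed Sensing, Oracle Receiver, Bernoulli Matrices, Sparse Singular Values, Spark

## 1 Introduction

Compressed sensing estimates a $K$-sparse signal $\mathbf x\in\mathbb R^N$ from $M<N$ linear measurements. Its usual benchmark is the oracle receiver, which is told the support and solves a least squares problem on it. Coluccia, Roumy and Magli [2] computed the mean error of this receiver for Gaussian matrices. Song, Chen and Gu [1] bounded it for Bernoulli matrices when the matrix, the signal and the output are all perturbed.

In both works the support is fixed before the matrix is drawn, and $N$ appears in neither answer. A device, however, uses one matrix for all its inputs. *How large can $N$ be before some support is worse than a typical one, and how much worse does it become?*

The restricted isometry property gives uniform bounds on the oracle error [3], but it requires $M\gtrsim K\log(N/K)$ [4]. It is therefore unavailable in the regime $M=\gamma K$ of [1] once $N/K\to\infty$. In that regime, Ferber, Sah, Sawhney and Zhu [5] found the power of $K$ at which some $K$ columns become dependent. That result does not estimate the error.

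This article finds the worst error and the dependence threshold, each up to a factor $1+o(1)$. The main point is that a bad support owes its excess error to a single singular value, whose size can be computed.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_1\le\dots\le s_K$ for the singular values of an $M\times K$ matrix. A subscript $\Omega$ selects columns or coordinates, and vectors supported in $\Omega$ are identified with vectors in $\mathbb R^K$. The uniform probability measure on $S^{K-1}$ is $\mu$. Logarithms and the Shannon entropy $H$ are natural. Limits are taken as $K\to\infty$, and "with high probability" means with probability tending to one. A quantity is *negligible* if it is smaller than every negative power of $K$. Constants $c,C>0$ may depend on the fixed parameters.

## 2 Problem Modeling

Fix $\gamma>1$ and let $M=\gamma K$, $d=M-K$. The $M\times N$ matrix $A$ has independent uniform $\pm1$ entries. As in [1], the measurement is
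$$\mathbf y=(\sigma_AA+\mathbf E)(\mathbf x+\mathbf e)+\mathbf n .$$
The signal has support $\Omega$ of size $K$ and power $p_{\mathbf x}$. The noises $\mathbf E,\mathbf e,\mathbf n$ are independent, white and Gaussian, with variances $\sigma_E^2,\sigma_e^2,\sigma_n^2$, and $\mathbf e$ is confined to $\Omega$. The receiver returns $\hat{\mathbf x}_\Omega=(\sigma_AA_\Omega)^\dagger\mathbf y$ and zero elsewhere.

Define the *noise gain*
$$G_\Omega=\operatorname{tr}(A_\Omega^TA_\Omega)^{-1},$$
with $G_\Omega=\infty$ for dependent columns. For independent columns the error is $\mathbf e+(\sigma_AA_\Omega)^\dagger\mathbf z$, where $\mathbf z=\mathbf E(\mathbf x+\mathbf e)+\mathbf n$ is white and uncorrelated with $\mathbf e$. Conditionally on $A$, the normalized mean square error is therefore
$$\mathrm{mse}_0(\Omega)=\frac1{\rm ISNR}+G_\Omega\Big(\frac1{\rm MSNR}+\frac1\eta+\frac1{\eta\,{\rm ISNR}}\Big).\tag{1}$$
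Here ${\rm ISNR}=p_{\mathbf x}/(K\sigma_e^2)$, ${\rm MSNR}=\sigma_A^2p_{\mathbf x}/\sigma_n^2$ and $\eta=\sigma_A^2/\sigma_E^2$. Our task is to find $\max_\Omega G_\Omega$.

## 3 Main Result

Set
$$N_1=\frac{(\gamma-1)^{(\gamma-1)/2}}{\gamma^{\gamma/2}}\Big(\frac Ke\Big)^{(\gamma+1)/2},\qquad N_2=c_\gamma K^{1+\gamma/2},$$
$$c_\gamma=\frac1e\,\inf_X\Big(\frac\pi2\,\mathbb EX^2\Big)^{\gamma/2}e^{-H(X)}.\tag{2}$$
The infimum is over square integrable random variables with values in $\mathbb Z\setminus\{0\}$. It is positive because $\mathbb EX^2\ge1$ and $e^{2H(X)}\le2\pi e(\mathbb EX^2+1/12)$.

**Proposition 1.** *(Gain on the worst support) Fix $\epsilon>0$.*

*(a) If $K\le N\le(1-\epsilon)N_2$, then with high probability*
$$\min_\Omega G_\Omega=\frac{1+o(1)}{\gamma-1},\qquad \max_\Omega G_\Omega=\frac{1+o(1)}{\gamma-1}\Big[1+\Big(\frac N{N_1}\Big)^{2/(\gamma-1)}\Big].\tag{3}$$

*(b) If $N\ge(1+\epsilon)N_2$, then with high probability some $K$ columns are linearly dependent.*

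*Proof.* See Appendix 9.10. □

**Remark 1.** Just below $N_2$ the worst gain is only of order $K^{1/(\gamma-1)}$. Exact dependence appears without an intermediate phase of extreme ill-conditioning.

**Remark 2.** Suppose that the input noise occupies all $N$ coordinates, as in noise folding [3]. The first term of (1) becomes $\|A_\Omega^\dagger A\|_F^2/(K\,{\rm ISNR})$, and the last term in parentheses is multiplied by $N/K$. If $N/K\to\infty$, then $\|AA^T/N-I\|\to0$ in probability [8], so $\|A_\Omega^\dagger A\|_F^2=(1+o(1))NG_\Omega$ uniformly. Thus (3) also gives the worst error in that model.

**Corollary 1.** *Let $N=\lfloor K^\chi\rfloor$ with $\chi>1$. With high probability:*

- *if $\gamma>2\chi-1$, every support has gain $1/(\gamma-1)+o(1)$;*
- *if $2\chi-2<\gamma<2\chi-1$, the worst gain is of order $K^{(2\chi-1-\gamma)/(\gamma-1)}$;*
- *if $\gamma<2\chi-2$, the worst gain is infinite.*

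## 4 Background

### 4.1 Column independence

In our notation, [5] proves that all $K$-sets of columns are independent with high probability when $N\le K^{1+\gamma/2-o(1)}$, and that this fails when $N\ge K^{1+\gamma/2+o(1)}$. Proposition 1 closes this gap and does not use that theorem.

### 4.2 Spectrum of one submatrix

Let $B$ be an $M\times K$ Bernoulli or standard Gaussian matrix.

**Lemma 1.** *(Marchenko–Pastur and Bai–Yin; see [6]) In probability, $s_1/\sqrt K\to\sqrt\gamma-1$, $s_K/\sqrt K\to\sqrt\gamma+1$, and the empirical law of $s_j^2/K$ converges. Under the limit law, $1/x$ has mean $1/(\gamma-1)$ and $\log x$ has mean $\gamma\log\gamma-(\gamma-1)\log(\gamma-1)-1$.*

**Lemma 2.** *([7], [8]) Let $f$ be even, convex and Lipschitz. Then $\sum_jf(s_j/\sqrt K)$ differs from its median by more than $t$ with probability at most $4e^{-ct^2}$. Also $\mathbb P(\|B\|>C\sqrt K+t)\le2e^{-ct^2}$.*

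For signs, the first assertion is Talagrand's inequality applied to a convex Lipschitz function of $B$.

### 4.3 Spherical and Fourier integrals

The sphere $S^{K-1}$ has area $\omega_K=(2\pi e/K)^{K/2}e^{o(K)}$. The projection of $\mu$ onto a subspace of codimension at least two has density at most $C/\omega_K$.

Let $a$ be a row of $A$, and let $D(y)$ be the distance from $y$ to the vectors with entries in $\pi\mathbb Z$. Then
$$\psi(y):=\mathbb Ee^{i\langle a,y\rangle}=\prod_j\cos y_j,\qquad|\psi(y)|\le e^{-D(y)^2/2}.$$
A *scale* is a number $\rho\in[K^{-C},K^{-c}]$. Put $g_\rho(t)=\rho e^{-\rho^2t^2/2}/\sqrt{2\pi}$ and
$$W_\rho(v)=e^{-\|Av\|^2/2\rho^2},\qquad p_\rho(v)=\mathbb Ee^{-\langle a,v\rangle^2/2\rho^2}=\int\psi(tv)g_\rho(t)\,dt.\tag{4}$$
Thus $\mathbb EW_\rho(v)=p_\rho(v)^M$. The mass of $g_\rho$ outside $[-T,T]$, where $T=\rho^{-1}\log K$, is negligible.

## 5 Theoretical Analysis

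Here and in Appendices 9.1–9.9 we assume $K^{1+\delta}\le N\le K^C$ for a fixed $\delta>0$. Define
$$\Gamma=\Big(\frac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}\Big)^{K/2},\qquad\rho_0=\frac1{\sqrt K}\Big(\frac{N_1}N\Big)^{1/(\gamma-1)}.$$
Stirling's formula gives
$$\binom NK(e\rho_0^2)^{d/2}=\Gamma e^{o(K)}.\tag{5}$$
We will show that $\min_\Omega s_1(A_\Omega)^2\sim d\rho_0^2$ below $N_2$.

Let $b=(\sqrt\gamma-1)/2$, $\tilde s_j=\max(s_j,b\sqrt K)$ and $J_0=\lceil K^{0.6}\rceil$. Call $A_\Omega$ *tame* if
$$s_{J_0}\ge b\sqrt K,\qquad\sum_j\tilde s_j^{-2}=\frac1{\gamma-1}+o(1),\qquad\prod_j\tilde s_j=(K/e)^{K/2}\Gamma^{-1}e^{o(K)}.$$
The error terms are bounded by deterministic sequences supplied by the next lemma. Put $k_0=K/\log^4K$ and $L=\sqrt{\log K}$. A unit vector is *spread* if deleting any set of at most $k_0$ coordinates leaves norm at least $1/\log K$.

**Lemma 3.** *Each $A_\Omega$ is tame with probability at least $1-e^{-cK^{1.2}}$. With high probability the following event $\mathcal E$ holds: every $A_\Omega$ is tame, every $\|A_\Omega\|\le C\sqrt{K\log K}$, and the rows $a_i$ satisfy*
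$$\sum_i\min(\langle a_i,h\rangle^2,L)\ge M(\|h\|^2-1/L)\tag{6}$$
*for all $k_0$-sparse $h$ with $\|h\|\le1$. On $\mathcal E$, every $K$-sparse unit vector with $\|Av\|\le\sqrt M/2$ is spread.*

*Proof.* See Appendix 9.1. □

The next lemma passes between minima and integrals with only subexponential loss.

**Lemma 4.** *Let $A_\Omega$ be tame and let $\rho$ be a scale.*

*(a) For $u\in S^{K-1}$, let $U$ consist of the unit vectors with $\|v-u\|\le C\rho$ and $\|Av\|\le\|Au\|+2\rho\sqrt K$. Then*
$$\int_UW_\rho\,d\mu\ge W_\rho(u)\rho^K\Gamma e^{-o(K)}.$$

*(b) Let $V\subset S^{K-1}$ be measurable, and let $m$ be the infimum of $\|Au\|$ over unit vectors within $\rho\log^2K$ of $V$. Then*
$$\int_VW_\rho\,d\mu\le e^{-m^2/2\rho^2}\rho^K\Gamma e^{o(K)}+e^{-(K\log^2K)/2}.$$

*Proof.* See Appendix 9.2. □

### 5.1 Lower Bound

One second moment estimate produces both nearly null and exactly null vectors.

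**Lemma 5.** *Let $\nu$ be a probability measure on unit vectors in $\mathbb R^N$ with exactly $K$ nonzero entries, invariant under signed permutations. Let $\rho$ be a scale. Let $g\le\rho/\sqrt{2\pi}$ be an even probability density with $g\sim\rho/\sqrt{2\pi}$ uniformly on $|t|\le\log K$, and put $\phi(x)=\int e^{itx}g(t)\,dt$. Assume, uniformly for $\nu$-almost every $v$, that*

- *$\phi(\langle a,v\rangle)\ge0$ for all $a$, and $\sum_jv_j^8\le CK^{-3}$;*
- *$\int_{|t|>K^{0.01}}|\psi(tv_I)|g(t)\,dt$ is negligible whenever $I$ omits at most $r_0=K/\sqrt{\log K}$ indices of the support.*

*Let $Y=\int\prod_i\phi(\langle a_i,v\rangle)\,d\nu$ and $p(v,v')=\mathbb E\phi(\langle a,v\rangle)\phi(\langle a,v'\rangle)$. Call a pair separated if $p(v,v')\le\rho^2\log^{10}K$. Then*
$$\mathbb EY=\rho^Me^{o(K)},\qquad\iint_{\rm separated}p(v,v')^M\,d\nu\,d\nu\le(1+o(1))(\mathbb EY)^2.$$

**Proposition 2.** *With high probability, $\min_\Omega s_1(A_\Omega)^2\le(1+o(1))d\rho_0^2$.*

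**Proposition 3.** *If $N\ge(1+\epsilon)N_2$, then with high probability $Az=0$ for an integer vector with exactly $K$ nonzero entries, all bounded in modulus by a constant.*

*Proof.* These three statements are proved in Appendices 9.3–9.5. □

### 5.2 Upper Bound

Put $\xi=1/(100\gamma)$. Fix $\zeta>0$ sufficiently small in terms of $\gamma$ and $\delta$, and let $w=K^{-1/2+\zeta}$.

At scale $\rho$, call $t\in[-T,T]$ a *resonance* of $v\in S^{K-1}$ if $D(tv_j)\le w$ for all but at most $K^{1-\zeta}$ indices. Zero is a resonance, and $D(tv)^2\ge K^\zeta$ for every non-resonant $t\in[-T,T]$. Let $\lambda(v)$ be the largest number of resonances that are pairwise more than $1/w$ apart. Call $v$ *regular* if it is spread and $\lambda(v)=1$.

**Lemma 6.** *Two resonances of a spread vector are either within $K^{2\zeta}$ or more than $1/w$ apart, and $p_\rho(v)\le\rho\lambda(v)K^{2\zeta}$. For every $\lambda\ge2$,*
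$$\mu\{v:\lambda(v)=\lambda\}\le\Big(\frac{CK^{2\zeta}}{\lambda\sqrt K}\Big)^K.$$

Regular vectors obey the same bound as for a Gaussian matrix.

**Lemma 7.** *Uniformly over regular $v$, $\ \mathbb E[\mathbf 1_{\mathcal E}W_\rho(v)]\le\rho^Me^{o(K)}$.*

The most resonant vectors are essentially multiples of integer vectors. They determine $c_\gamma$.

**Lemma 8.** *Let $N\le(1-\epsilon)N_2$ and $\rho_*=K^{-1/2-10\xi}$. With high probability, every $K$-sparse unit vector with $\|Av\|\le K^{-10\xi}$ satisfies $p_{\rho_*}(v)<K^{-1/2-\xi}$.*

**Proposition 4.** *Let $N\le(1-\epsilon)N_2$. There is a constant $J$ such that, with high probability, every $A_\Omega$ satisfies*
$$s_1^2\ge(1-o(1))d\rho_0^2,\qquad s_2\ge K^{1/2+\zeta/6}\rho_0,\qquad s_J\ge K^{1/2-\zeta/3}.$$

*Proof.* These four statements are proved in Appendices 9.6–9.9. □

## 6 Related work

The closest Bernoulli result is [5], recalled in Section 4.1. For Gaussian matrices, Blanchard, Cartis and Tanner [9] and Bah and Tanner [10] bounded $\min_\Omega s_1^2/M$ from below, using the Wishart density and a union bound. The power $(K/N)^{2/(\gamma-1)}$ already occurs in [10] as a one-sided estimate. Other bounds on Gaussian restricted isometry constants appear in [11], [12]. Propositions 2 and 4 give two-sided asymptotics for Bernoulli matrices, for which no such density exists. The recent works [13]–[15] minimize the least singular value over row submatrices of a tall matrix, a different problem motivated by phase retrieval.

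Several of our methods have known sources. Spread vectors are a variant of the incompressible vectors of Rudelson and Vershynin [16]. The use of resonances and their dual sets follows Halász [17] and Nguyen and Vu [18]. Measuring structured vectors by averaging over the vector is in the spirit of Tikhomirov [19].

Our argument also extends the Gaussian formula of [2] to the worst support. In that case there is no second threshold.

**Proposition 5.** *If $A$ is standard Gaussian, then (3) holds with high probability whenever $K\le N\le K^C$.*

*Proof.* See Appendix 9.11. □

## 7 Numerical Results

At a given second moment, entropy is maximized by a law $\mathbb P(X=n)\propto q^{n^2}$, $n\ne0$, or by its limit as $q\to0$. Thus (2) is a minimization in one variable. The table evaluates the formulas and is not a simulation.

| $\gamma$ | Typical gain | $N_1$ (worst gain doubles) | $N_2$ (dependence) |
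|---|---|---|---|
| 2 | $1$ | $0.11\,K^{3/2}$ | $0.27\,K^2$ |
| 3 | $1/2$ | $0.052\,K^2$ | $0.36\,K^{5/2}$ |
| 5 | $1/4$ | $0.014\,K^3$ | $0.57\,K^{7/2}$ |

## 8 Conclusion

With $\gamma K$ Bernoulli measurements, the fixed-support noise gain holds on all supports simultaneously exactly when $N=o(K^{(\gamma+1)/2})$. Equations (1) and (3) give the worst error up to the sharp threshold $c_\gamma K^{1+\gamma/2}$. The window $N=(1+o(1))N_2$, rates of convergence, and sparsity in bases other than the identity are not treated here.

## 9 Appendix

### 9.1 Proof of Lemma 3

Consider $\max(|x|,b)^{-2}$, $\log\max(|x|,b)$, and the trapezoidal function equal to one on $[-b,b]$ and zero outside $[-3b/2,3b/2]$. Each has a derivative of bounded variation, so it is a difference of even convex Lipschitz functions. By Lemma 2, the three spectral sums lie within $J_0/3$ of deterministic values, except with probability $e^{-cK^{1.2}}$. Lemma 1 identifies the first two values up to $o(K)$ and shows that the third is at most $J_0/3$. This proves tameness.

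There are $e^{O(K\log K)}$ supports, so tameness and the norm bound hold for all of them with high probability.

Since $\min(y,L)\ge y-y^2/(4L)$, each summand in (6) has mean at least $\|h\|^2-3/(4L)$. By Hoeffding's inequality, the sum falls $M/(8L)$ below its mean with probability at most $e^{-cK/\log^2K}$. A $K^{-3}$-net of the admissible $h$ has $e^{O(K/\log^3K)}$ points, which proves (6).

If $v$ is not spread, then (6) and the norm bound give $\|Av\|\ge(1-o(1))\sqrt M-C\sqrt{K/\log K}>\sqrt M/2$. □

### 9.2 Proof of Lemma 4

Tameness gives
$$\frac{(2\pi\rho^2)^{K/2}}{\omega_K\prod_j\tilde s_j}=\rho^K\Gamma e^{o(K)}.\tag{7}$$

(a) Obtain $Q$ from $A_\Omega^TA_\Omega$ by replacing each eigenvalue $s_j^2$ by $\tilde s_j^2$. The vectors
$$v=\sqrt{1-\|x\|^2}\,u+x,\qquad x\perp u,\quad x^TQx\le2K\rho^2,$$
belong to $U$, and $d\mu\ge dx/\omega_K$ on them. The average of $W_\rho(v)$ over $\pm x$ is at least $W_\rho(u)e^{-x^TQx/2\rho^2}$. By Markov's inequality, the ellipsoid carries at least half of this Gaussian integral over $u^\perp$. The determinant of the form $Q$ on $u^\perp$ is $(u^TQ^{-1}u)\det Q\le\det Q$. Now use (7).

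(b) Vectors with $\|Av\|>\rho\sqrt K\log K$ contribute at most the last term. For any other $v\in V$, let $x$ be its projection onto the right singular vectors with $j>J_0$. Then $\|x\|\le C\rho\log K$. Hence $v=\sqrt{1-\|x\|^2}\,u+x$ with $u$ a unit vector within $\rho\log^2K$ of $V$, and
$$\|Av\|^2\ge(1-\|x\|^2)m^2+\|Ax\|^2\ge m^2+\|Ax\|^2-o(K\rho^2).$$
The last step uses $m\le\|Av\|$. Integrate over $x$, whose density is at most $C/\omega_K$. The $J_0$ missing factors alter (7) by $e^{O(J_0\log K)}=e^{o(K)}$. □

### 9.3 Proof of Lemma 5

For $|t|\le K^{0.01}$ we have $\psi(tv)\sim e^{-t^2/2}$ uniformly. So $p(v):=\mathbb E\phi(\langle a,v\rangle)\sim\rho$, which gives the first claim.

Suppose the supports of $v,v'$ share $r\le r_0$ indices. Let $q=\langle v,v'\rangle$, and let $\kappa$ be the sum of $v_j^4+v_j'^4$ over the shared indices. Cauchy–Schwarz gives $\kappa\le C\sqrt r\,K^{-3/2}=o(1/K)$ and $|q|\le\sqrt{r\kappa}=o(1)$. In
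$$p(v,v')=\iint\psi(sv+tv')g(s)g(t)\,ds\,dt,$$
the unshared coordinates make the part outside the square $|s|,|t|\le K^{0.01}$ negligible. Inside the square,
$$\frac{\psi(sv+tv')}{\psi(sv)\psi(tv')}=\prod_j\big(1-\tan(sv_j)\tan(tv_j')\big)=e^{-stq+O(\kappa(s^4+t^4))}.$$
The average of this ratio over $\pm t$ is at most $1+C(q^2+\kappa)(s^4+t^4)e^{|st|/2}$. Also $0\le\psi(sv)\psi(tv')\le e^{-(s^2+t^2)/2}$ there. Therefore
$$p(v,v')\le p(v)p(v')\big(1+Cq^2+o(1/K)\big).$$

The function $p(v)$ is invariant under signed permutations. Averaging over the signs of $v$, the subgaussian bound for Rademacher sums gives $\mathbb Ee^{CMq^2}\le(1-CM\kappa)^{-1/2}=1+o(1)$. Pairs with $r\le r_0$ thus contribute at most $(1+o(1))(\mathbb EY)^2$.

Two independent uniform supports share more than $r_0$ indices with probability at most $2^K(K/N)^{r_0}\le e^{-cK\sqrt{\log K}}$. For a separated pair, $p(v,v')^M\le p(v)^Mp(v')^Me^{CK\log\log K}$. The remaining separated pairs therefore contribute $o((\mathbb EY)^2)$. □

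### 9.4 Proof of Proposition 2

Fix a small $\alpha>0$ and let $\rho=e^\alpha\rho_0$.

*Test vectors.* Let $V\subset S^{K-1}$ consist of the vectors with no zero entry, with $\sum v_j^8\le200K^{-3}$, and with
$$D(tv_I)\ge\min(t,\sqrt K)/\log^8K\qquad(1\le t\le T,\ |I|\ge k_0).\tag{8}$$
Then $\mu(V)\to1$. Indeed, write $v=Z/\|Z\|$ with $Z$ standard Gaussian. The moment condition follows from the law of large numbers. For each $t'>0$, the event $D(t'Z_j)\le\min(1,t')/\log^5K$ has probability at most $C/\log^5K$. It therefore occurs for more than $k_0/2$ indices with probability at most $e^{-k_0}$. A union bound over a grid of mesh $K^{-2}$ in $[1/K,T]$ gives (8).

Define $\nu$ by choosing a uniform support and then a vector from $\mu$ conditioned on $V$. By (8), Lemma 5 applies with $g=g_\rho$, and
$$Y=\binom NK^{-1}\sum_\Omega Y_\Omega,\qquad Y_\Omega=\frac1{\mu(V)}\int_Ve^{-\|A_\Omega v\|^2/2\rho^2}d\mu .$$
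Suppose the support of $v'$ has a set $I$ of at least $k_0$ indices outside that of $v$. Conditioning on the other entries of $a$ gives
$$p(v,v')\le p(v)\int|\psi(tv'_I)|g_\rho(t)\,dt\le C\rho^2\log^8K,$$
so the pair is separated.

*Truncation.* Let $v$ be a unit vector within $2\rho\log^2K$ of $V$. Then $D(tv)=|t|$ for $|t|\le\log^{12}K$. For larger $|t|\le T$, (8) gives $D(tv)\ge\log^4K-2\log^3K$. Hence $p_{\rho'}(v)\le(1+o(1))\rho'$ for $\rho'\in[\rho/2,2\rho]$. With $m$ as in Lemma 4(b), Lemma 4(a) now yields
$$\mathbb E\big[\mathbf 1_{\rm tame}\,e^{-m^2/2\rho'^2}\big]\le\rho'^{\,d}\,\Gamma^{-1}e^{o(K)}.\tag{9}$$

Put $x=m^2/(d\rho^2)$. If $x\ge x_0=1+\alpha$, or if $x\le x_0=1-\alpha$, then $x\ge x/x_0+x_0-1$. Apply Lemma 4(b), and then (9) with $\rho'^2=x_0\rho^2$:
$$\mathbb E\big[Y_\Omega;\ \text{tame},\ |x-1|>\alpha\big]\le\rho^Me^{o(K)}\sum_{x_0=1\pm\alpha}(x_0e^{1-x_0})^{d/2}=o(\mathbb EY).$$
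Matrices that are not tame contribute at most $e^{-cK^{1.2}}=o(\mathbb EY)$. Let $Y'$ retain from $Y$ only the tame supports with $|x-1|\le\alpha$. Then $\mathbb EY'\sim\mathbb EY$.

*Second moment.* Each retained $Y_\Omega$ is at most $e^{-(1-\alpha)d/2}\rho^K\Gamma e^{o(K)}$. Only $e^{o(K)}$ supports are obtained from a given one by exchanging fewer than $k_0$ indices. Lemma 5 and (5) give
$$\frac{\mathbb EY'^2}{(\mathbb EY)^2}\le1+o(1)+\frac{e^{-(1-\alpha)d/2}\,\Gamma e^{o(K)}}{\binom NK\rho^d}=1+o(1)+e^{-\alpha d/2+o(K)}.$$
Thus $Y'>0$ with high probability, and then some support has $s_1^2\le m^2\le(1+\alpha)e^{2\alpha}d\rho_0^2$. Let $\alpha\to0$. □

### 9.5 Proof of Proposition 3

By symmetrizing, truncating and perturbing a near minimizer in (2), choose a bounded symmetric $X$ with $\mathbb P(X=1)>0$ that attains the infimum within a factor $1+\epsilon/2$. Choose a bounded integer vector $z$ with $K$ nonzero entries and even sum, such that the empirical law of their absolute values tends to that of $|X|$. Its orbit $\mathcal Z$ under signed permutations has size $\binom NKe^{KH(X)+o(K)}$.

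Let $\nu$ be uniform on $\mathcal Z/\|z\|$, and let $g$ be uniform on $[-\pi\|z\|/2,\pi\|z\|/2]$. Then $\rho=\sqrt{2/\pi}/\|z\|$. Since $\langle a,z\rangle$ is even, $\phi(\langle a,z\rangle/\|z\|)$ is the indicator of $\langle a,z\rangle=0$. The entries $\pm1$ of $z$ give $|\psi(tv_I)|\le e^{-ct^2}$ on the support of $g$. So Lemma 5 applies, $|\mathcal Z|Y$ counts the null vectors in $\mathcal Z$, and
$$|\mathcal Z|\,\mathbb EY\ge\Big(\frac{1+\epsilon}{1+\epsilon/2}\Big)^Ke^{-o(K)}.\tag{10}$$

Suppose $z'\in\mathcal Z$ differs from each of $\pm z$ in more than $k_0$ places. Partition the indices by the value of $(z_j,z_j')$, which gives boundedly many classes. Some class of size at least $cK$ has value $\pm(1,n)$. The vector $z'-nz$ has more than $k_0$ nonzero entries, since otherwise $\|z'\|=\|z\|$ would force $n=\pm1$. Hence some class of size at least $ck_0$ has a value not parallel to $(1,n)$.

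Given the other entries of $a$, the equations $\langle a,z\rangle=\langle a,z'\rangle=0$ determine the sums of $a$ on these two classes. Their joint probability is at most $C/\sqrt{Kk_0}$, so the pair is separated.

Each $z$ therefore has only $e^{o(K)}$ partners from which it is not separated. By Lemma 5 and (10),
$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+e^{o(K)}|\mathcal Z|^{-1}\mathbb EY\sim(\mathbb EY)^2.$$
Thus $Y>0$ with high probability. □

### 9.6 Proof of Lemma 6

Let $t,t'$ be resonances with $|t-t'|\le1/w$. Outside $2K^{1-\zeta}+K^{1-2\zeta}\le k_0$ indices, both $|v_j|\le w$ and $D((t-t')v_j)\le2w$ hold. For those indices $|t-t'||v_j|\le2w$. Spreadness gives $|t-t'|\le2K^\zeta\log K\le K^{2\zeta}$. The resonances thus have measure at most $2\lambda K^{2\zeta}$, and (4) gives the bound on $p_\rho$.

Now let $F$ be a set of $\lambda\ge2$ resonances that are pairwise more than $1/w$ apart. Then $\lambda\le4Tw$. A Gaussian majorant gives
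$$\int_{-2w}^{2w}\Big|\sum_{t\in F}e^{2itx}\Big|^2dx\le Cw\sum_{t,t'\in F}e^{-w^2(t-t')^2}\le Cw\lambda .$$
If $D(tx)\le1/4$ for at least nine tenths of $F$, the sum on the left has modulus at least $\lambda/2$. Such $x$ therefore have measure at most $Cw/\lambda$.

Sample $t_1,\dots,t_k$ independently and uniformly from $F$, with $k=\lceil\log^2K\rceil$. The set
$$B_0=\{|x|\le2w:\ D(t_jx)\le1/4\text{ for }1\le j\le k\}$$
has expected measure at most $Cw/\lambda+4w(0.9)^k$. Fix a sample with $|B_0|\le Cw/\lambda$.

Let $t_0\in F$ have the largest modulus, so that $|t_0|\ge1/(2w)$. Put
$$B_1=\{|x|\le w:\ D(t_jx)\le2w\text{ for }0\le j\le k\}.$$
The translates $B_1+5w\ell/|t_0|$, for integers $0\le\ell\le1/(50w)$, lie in $B_0$. They are disjoint, as their values of $t_0x$ modulo $\pi$ show. Hence $|B_1|\le Cw^2/\lambda$.

Replace each $t_j$ in the definition of $B_1$ by its nearest integer, and replace $2w$ by $3w/2$. The resulting set $B_2$ is contained in $B_1$ and has only $(2T+3)^{k+1}=e^{o(K)}$ possible forms. It contains all but $n=\lceil(k+2)K^{1-\zeta}\rceil$ coordinates of $v$. The measure in question is therefore at most
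$$e^{o(K)}\binom Kn\frac C{\omega_K}\Big(\frac{Cw^2}\lambda\Big)^{K-n}\le\Big(\frac{CK^{2\zeta}}{\lambda\sqrt K}\Big)^K.\qquad\square$$

### 9.7 Proof of Lemma 7

Write $v=h+u$, where $h$ keeps the at most $K^{1-2\zeta}$ entries of modulus above $w$. Put $\tau=\|u\|\ge1/\log K$.

Regularity gives $D(tu)^2\ge K^\zeta/2$ for $1/w<|t|\le T$. For $|t|\le1/w$,
$$(1-w^2t^4)e^{-\tau^2t^2/2}\le\psi(tu)\le e^{-\tau^2t^2/2}.$$
Fourier inversion gives, uniformly in $x\in\mathbb R$,
$$\mathbb Ee^{-(x+\langle a,u\rangle)^2/2\rho^2}=\frac\rho\tau\big(e^{-x^2/2\tau^2}+O(K^{-c})\big)\le(1+o(1))\frac\rho\tau e^{-\theta\min(x^2,L)/2},$$
where $\theta=\min(\tau^{-2},\sqrt L)$. The last step uses $\theta L=o(\log K)$.

Bound $\mathbf 1_{\mathcal E}$ by the indicator of (6) for this $h$, and condition on the columns in the support of $h$. Since $\|h\|^2=1-\tau^2$ and $\theta/L\to0$,
$$\mathbb E[\mathbf 1_{\mathcal E}W_\rho(v)]\le\rho^M\exp\Big(M\Big[\log\frac1\tau-\frac\theta2(1-\tau^2)\Big]+o(K)\Big).$$
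If $\theta=\tau^{-2}$, the bracket equals $(\log\theta-\theta+1)/2\le0$. Otherwise it is at most $\log\log K-\sqrt L/4$, which is negative for large $K$. □

### 9.8 Proof of Lemma 8

Work on $\mathcal E$, and suppose $v$ violates the claim. Then $v$ is spread.

*Reduction to an integer vector.* By (4), the set
$$\{0\le t\le\rho_*^{-1}\log K:\ D(tv)\le\log K\}$$
has measure at least $K^{9\xi}$. Its points are resonances at scale $\rho_*$. By Lemma 6 it contains at least $K^{9\xi-2\zeta}/2$ points that are pairwise more than $1/w$ apart. Their smallest and largest positive differences $t_0,t_1$ satisfy
$$K^{1/2-\zeta}\le t_0\le K^{1/2+2\xi},\qquad K^{1/2+8\xi}\le t_1\le K^{1/2+11\xi}.$$
There are integer vectors $z_0,z_1$, supported within the support of $v$, with $\|t_iv-\pi z_i\|\le2\log K$.

Dirichlet's theorem provides integers $1\le j\le K^{3\xi}$ and $\ell$ with $|jt_1-\ell t_0|\le K^{1/2-\xi}$. They satisfy $\ell\le K^{15\xi}$ and $\ell/j\ge K^{6\xi}/2$. The integer vector $jz_1-\ell z_0$ has norm at most $K^{1/2-\xi}$, and hence at most $K^{1-2\xi}$ nonzero entries. Outside those entries, $x=(j/\ell)z_1$ agrees with $z_0$.

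With $\theta=jt_1/(\pi\ell)\sim t_0/\pi$, we have $\|x-\theta v\|\le K^{-5\xi}$. Consequently
$$\|x\|\le K^{1/2+2\xi},\qquad\|Ax\|\le K^{1/2-4\xi}.$$
Since $v$ is spread, $x$ has more than $k_0$ nonzero entries.

Let $R=K^{0.1}$. Set aside the non-integer entries of $x$, those of modulus above $R$, and those whose modulus occurs fewer than $K^{0.8}$ times. There are at most $3K^{1-2\xi}$ of these. Divide $x$ by the greatest common divisor of the remaining entries, and round the exceptional entries to $K^{-2}\mathbb Z$. This gives
$$\|A(z+h)\|\le2K^{1/2-4\xi},\tag{11}$$
where $z$ and $h$ have disjoint supports and $h$ has $e^{o(K)}$ possible values. The integer vector $z$ has $k\in[k_0/2,K]$ nonzero entries. They have greatest common divisor one and modulus at most $R$, and each modulus occurs at least $K^{0.8}$ times.

*Probability of (11).* If $\pi/(2R)<|t|\le\pi/2$, some nonzero entry $n$ of $z$ has $D(nt)\ge\pi/(2R)$. Otherwise the integers $m_n$ nearest to $nt/\pi$ would satisfy $|n'm_n-nm_{n'}|<1$. The ratio $m_n/n$ would then be constant, and an integer because the greatest common divisor is one. This contradicts the range of $t$. Therefore
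$$\max_n\mathbb P(\langle a,z\rangle=n)\le\frac1\pi\int_{-\pi/2}^{\pi/2}|\psi(tz)|\,dt\le\frac{\sqrt{2/\pi}}{\|z\|}+e^{-K^{0.6}}.$$

Under (11), all but $O(K^{1-8\xi})$ rows have $|\langle a_i,z+h\rangle|<1/2$. Given the columns in the support of $h$, this prescribes $\langle a_i,z\rangle$. Summing over the exceptional rows shows that (11) has probability at most $e^{o(K)}(\pi\|z\|^2/2)^{-M/2}$.

*Union bound.* The nonzero entries of $z$ have $e^{o(K)}$ possible empirical laws $X$. On a given support of size $k$, each law corresponds to at most $e^{kH(X)}\le e^{KH(X)}$ vectors, all with $\|z\|^2=k\,\mathbb EX^2$. By (2), the total probability is at most
$$e^{o(K)}(ec_\gamma)^{-K}\max_{k_0/2\le k\le K}(eN/k)^kk^{-M/2}.$$
The maximand increases on $[K/2,K]$. For $k\le K/2$, its ratio to its value at $K$ is at most $(K/N)^{K/2}K^{o(K)}<1$. The bound is thus $e^{o(K)}(N/N_2)^K=o(1)$. □

### 9.9 Proof of Proposition 4

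Work on $\mathcal E$ and on the event of Lemma 8.

*Step 1: irregular vectors.* Fix a scale $\rho\in[\rho_0/2,K^\zeta\rho_0]$. We claim that, with high probability, on every support the vectors that are not regular and satisfy $\|Av\|\le\rho\sqrt K\log K$ contribute at most $\rho^KK^{-\zeta K}$ to $\int W_\rho\,d\mu$.

Such vectors are spread and have $2\le\lambda(v)\le4Tw$. They also satisfy $p_\rho(v)\le\bar p$, where $\bar p$ is chosen as follows.

- If $N\le K^{3/4+\gamma/2}$, take $\bar p=K^{-1/2+4\zeta}$, by Lemma 6.
- Otherwise $\rho\le K^{-1/2-20\xi}$. Take $\bar p=K^{-1/2-\xi}$, by Lemma 8 and monotonicity of $p_\rho$ in $\rho$.

Let $\mathcal I$ be the deterministic set of spread vectors with $\lambda\ge2$ and $p_\rho\le\bar p$. On it, $p_\rho^M\le\bar p^{\,d}(\rho\lambda K^{2\zeta})^K$. Summing Lemma 6 over $\lambda$ gives
$$\binom NK\int_{\mathcal I}p_\rho^M\,d\mu\le\rho^K\Big[CK^{4\zeta}\frac N{K^{1+\gamma/2}}(\bar p\sqrt K)^{\gamma-1}\Big]^K.$$
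In the two cases the bracket is at most $CK^{4\gamma\zeta-1/4}$ and $CK^{4\zeta-(\gamma-1)\xi}$, respectively. Both are below $K^{-2\zeta}$, and Markov's inequality proves the claim.

*Step 2: the first singular value.* Let $\rho=e^{-\alpha}\rho_0$ with $\alpha>0$ small. Suppose a support has $s_1^2\le d\rho^2$. By Lemma 4(a) and Step 1, its regular vectors contribute at least $e^{-d/2}\rho^K\Gamma e^{-o(K)}$ to $\int W_\rho\,d\mu$. By Lemma 7, Markov's inequality and (5), this has probability at most
$$\binom NK\rho^de^{d/2}\Gamma^{-1}e^{o(K)}=e^{-\alpha d+o(K)}.$$

*Step 3: the other singular values.* Put $\beta=K^{-\zeta/3}$. Take either $J=2$ and $\rho=\rho_0\beta^{-1/2}$, or $\rho=\beta$ and a constant $J\ge2$ with $\beta^{J-1}\le\rho_0$. In both cases $\rho\le\beta$ and $\rho\beta^{J-1}\le\rho_0\beta^{1/2}$. It suffices to exclude supports with $s_1\le\rho\sqrt K$ and $s_J\le\beta\sqrt K$.

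Such a support carries a vector $v^1$, regular at scale $\rho$, with $\|Av^1\|\le3\rho\sqrt K$. In the first case this follows from Lemma 4(a) and Step 1. In the second case $2T<1/w$, so every spread vector is regular.

Extend $v^1$ to an orthonormal frame $v^1,\dots,v^J$, choosing the other vectors in the span of the first $J$ right singular vectors. Then $\|Av^j\|\le\beta\sqrt K$ for $j\ge2$, and every unit vector in the span of the frame is spread.

Consider the deterministic family of orthonormal frames with regular first vector and with this spreadness property. It contains a net of size $(C/\rho)^K(C/\beta)^{(J-1)K}$, accurate to $\rho$ in the first vector and to $\beta$ in the others. By the norm bound in $\mathcal E$, some frame of the net has $\|Av^j\|\le r_j\sqrt K$, where $r_1=\rho\log K$ and $r_j=\beta\log K$ for $j\ge2$. For a fixed frame, this has probability at most
$$e^{JK/2}\Big[\int\psi\Big(\sum_jt_jv^j\Big)\prod_jg_{r_j}(t_j)\,dt\Big]^M.$$

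Up to a negligible error, restrict the integral to $|t_1|\le1/\rho$ and $|t_j|\le1/\beta$ for $j\ge2$. Write $y=\sum t_jv^j$.

- If $|t_1|>K^{2\zeta}$, regularity and Lemma 6 give $D(y)\ge K^{\zeta/2}-JK^{\zeta/3}$. This part is negligible.
- Otherwise all but $JK^{1-2\zeta}$ entries of $y$ have modulus at most one. Spreadness gives $D(y)\ge\|t\|/\log K$.

The integral is thus at most $\rho\beta^{J-1}(C\log K)^{2J}$. By (5), the union bound over supports and frames is
$$\binom NK(\rho\beta^{J-1})^dK^{o(K)}\le\beta^{d/2}K^{o(K)}=o(1).\qquad\square$$

### 9.10 Proof of Proposition 1

Part (b) follows from Proposition 3, applied to the first $\lceil(1+\epsilon)N_2\rceil$ columns.

For (a), take $\delta=(\gamma-1)/4$ and first assume $N\ge K^{1+\delta}$. Put
$$\Lambda=\frac1{d\rho_0^2}=\frac1{\gamma-1}\Big(\frac N{N_1}\Big)^{2/(\gamma-1)}.$$
Consider $G_\Omega=\sum_js_j^{-2}$. By Proposition 4, the terms with $2\le j<J$ contribute $o(\Lambda)$, and those with $J\le j\le J_0$ contribute at most $J_0K^{2\zeta/3-1}=o(1)$. By tameness, those with $j>J_0$ contribute $1/(\gamma-1)+o(1)$. Hence, uniformly in $\Omega$,
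$$G_\Omega=\frac1{\gamma-1}+s_1(A_\Omega)^{-2}+o(1+\Lambda).$$
Propositions 2 and 4 give $\max_\Omega s_1^{-2}\sim\Lambda$, which proves the formula for the maximum.

Tameness gives $G_\Omega\ge1/(\gamma-1)-o(1)$ for all $\Omega$. By Lemma 1 a fixed support attains this value asymptotically, which proves the formula for the minimum.

If $N<K^{1+\delta}$, append independent columns until there are $\lceil K^{1+\delta}\rceil=o(N_1)$ of them. All supports of the enlarged matrix then have gain $1/(\gamma-1)+o(1)$. □

### 9.11 Proof of Proposition 5

Now $\psi(y)=e^{-\|y\|^2/2}\le e^{-D(y)^2/2}$, and the ratio in Appendix 9.3 is exactly $e^{-stq}$. Lemmas 3–5 and Proposition 2 keep their proofs.

Every unit vector satisfies $\mathbb EW_\rho(v)\le\rho^M$. For every orthonormal frame, the integral in Step 3 of Appendix 9.9 is at most $\prod_jr_j$. Steps 2 and 3 therefore apply with all unit vectors treated as regular. Step 1 and Lemma 8, the only places where $N_2$ entered the upper bound, are not needed. Appendix 9.10 then gives (3). □
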